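# Naive Bayes Classifiers over Unknown Test Points: Poisoning Within One Cell of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction made from incomplete training data is *certifiably robust* if every way of filling in the missing values leads to it. The known attacks on these certificates for Naive Bayes Classifiers (NBC) erase training cells to defeat a given list of test points. We ask how many cells must be erased when the attacker knows the test point only in part, or not at all, and must defeat every point of an exponentially large box of candidates. We show that: (i) for two labels, a polynomial time algorithm erases at most **one cell more than the optimum**, and the exact problem is **NP**-complete; (ii) for two labels and multiple boxes, the best approximation ratio is logarithmic, which also settles the approximability of poisoning a list of test points; and (iii) for three labels, poisoning the whole feature space is **NP**-hard to approximate within a logarithmic factor, and for arbitrarily many labels it is $\Sigma_2^p$-complete.

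## 1. Introduction

Certifiable robustness tells an analyst when a dirty training set can be left as it is. If every completion of the data gives the same prediction, that prediction can be used without cleaning (Karlaš et al., 2020). Bian et al. (2024) studied an attacker who removes this guarantee from NBC by replacing training cells with `NULL`. They found a smallest attack on one test point in polynomial time. For a list of test points, they proved **NP**-completeness and gave a heuristic.

Their attacker is told the test points. Usually, however, training data is collected before the test points exist. An attacker may know a few attributes of a future customer, or may want to disable the certificates for all customers. This leads to our question:

> *How many missing values does it take to defeat the certificate when the attacker does not know the test point?*

**Example 1.1.** A company has eight customers, described by plan and region.

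| Label | Customers |
|---|---|
| stay | (basic, North), (premium, North), (basic, South), (premium, South) |
| churn | (basic, East), (premium, East), (basic, West), (premium, West) |

The attacker knows that the next customer has the basic plan, but does not know the region. For each of the four candidates, an optimal attack erases the two cells containing its region. The union of these attacks has eight cells.

Three cells suffice: one North, one South and one East. The missing churn cell could be North or South, and the two missing stay cells could both be East or both be West. Every candidate therefore loses its strict winner in some possible world. These worlds differ, and the same `NULL` serves several candidates.

We model the attacker's knowledge by a *box* $T=T_1\times\dots\times T_d$, where $T_j$ contains the values that attribute $j$ may take. A known test point is a box, and so is the whole feature space.

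**Decision Problem:** Does a box contain any certifiably robust test point over a given incomplete dataset?

**Data Poisoning Problem:** How few cells of a complete dataset can be erased so that no point of the box is certifiably robust?

**Contributions.** Write $\mathrm{OPT}$ for the answer to the second problem, $n$ for the number of rows and $d$ for the number of features.

- For two labels, we find an attack with at most $\mathrm{OPT}+1$ cells in polynomial time, for any box and with or without smoothing (Theorem 4.1). Unless $\mathbf P=\mathbf{NP}$, the extra cell cannot be avoided (Theorem 4.5).
- For two labels and $k$ boxes, we give a randomized $O(\log(2kd))$-approximation. We prove a matching lower bound even when each box is one point (Theorem 4.6). The evident guarantee for the earlier heuristic is a factor of $k$.
- For three labels, approximating $\mathrm{OPT}$ within $c\ln n$ is **NP**-hard for some $c>0$, even when the box is the whole feature space (Theorem 4.9). With arbitrarily many labels the problem is $\Sigma_2^p$-complete (Theorem 4.10).

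With two labels, then, poisoning *all* test points is far easier to approximate than poisoning *some* of them. A third label removes this advantage.

## 2. Preliminaries

**Data Model.** A dataset is a table with $n$ rows, possibly repeated, and $d$ feature columns. Column $j$ has an explicitly given domain $U_j$ with $|U_j|\ge2$, and $\mathcal X=U_1\times\dots\times U_d$ is the feature space. The labels are $1,\dots,m$, and $N_i\ge1$ rows have label $i$.

**Missing Values and Possible Worlds.** To *erase* a feature cell is to replace it with `NULL`. Labels are never erased. A possible world fills each `NULL` in column $j$ with an element of $U_j$. The domains do not shrink when cells are erased. Among the rows with label $i$, let $E_{i,j}(v)$ count the cells of column $j$ that hold $v$, and let $M_{i,j}$ count those that are missing.

**Naive Bayes Classifier.** Fix a rational smoothing constant $\alpha\ge0$. The model of Bian et al. has $\alpha=0$, and Laplace smoothing has $\alpha=1$. Our algorithms allow any $\alpha$, and our hardness results use $\alpha=0$. Put

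$$
f^{\downarrow}_{i,j}(v)=\frac{E_{i,j}(v)+\alpha}{N_i+\alpha|U_j|},\qquad
f^{\uparrow}_{i,j}(v)=\frac{E_{i,j}(v)+M_{i,j}+\alpha}{N_i+\alpha|U_j|},
$$

$$
S^{\downarrow}(i\mid t)=\frac{N_i}{n}\prod_j f^{\downarrow}_{i,j}(t_j),\qquad
S^{\uparrow}(i\mid t)=\frac{N_i}{n}\prod_j f^{\uparrow}_{i,j}(t_j).
$$

Over a complete dataset the last two quantities coincide. Their common value is the *support* of label $i$, and NBC predicts the label with the largest support.

**Certifiable Robustness.** A test point $t$ is *robust with label $i$* if $i$ is the unique label of largest support in every possible world. This holds exactly when

$$
S^{\downarrow}(i\mid t)>S^{\uparrow}(i'\mid t)\quad\text{for all }i'\ne i \tag{1}
$$

(Ramoni & Sebastiani, 2001; Bian et al., 2024, Lemma 3.1). Indeed, one world attains all these extremes: fill the missing cells of label $i$ to disagree with $t$, and all others to agree with $t$. As in that lemma, a tie counts as non-robust.

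Erasing a cell never increases any $f^\downarrow$ and never decreases any $f^\uparrow$. We call this *monotonicity*.

**Problem Definitions.** A box is a set $T=\prod_jT_j$ with $\emptyset\ne T_j\subseteq U_j$. Given a complete dataset $\mathcal D$ and one or more boxes, an *attack* is a set of cells whose erasure leaves no robust point in any of the boxes. The minimum size of an attack is $\mathrm{OPT}$, which is $\infty$ if there is no attack. Completeness statements concern deciding whether $\mathrm{OPT}\le B$ for a given integer $B$.

## 3. Decision Algorithms

For two labels, a box can be checked one column at a time. Define

$$
P_j=\max_{v\in T_j}\frac{f^{\downarrow}_{1,j}(v)}{f^{\uparrow}_{2,j}(v)},\qquad
Q_j=\max_{v\in T_j}\frac{f^{\downarrow}_{2,j}(v)}{f^{\uparrow}_{1,j}(v)}.
$$

We use the conventions $0/0=0$, $x/0=\infty$ for $x>0$, and $0\cdot\infty=0$. Multiplication on $[0,\infty]$ is then associative and nondecreasing in each argument.

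**Lemma 3.1.** *Let $m=2$. No point of $T$ is robust with label 1 if and only if $\prod_jP_j\le N_2/N_1$. No point of $T$ is robust with label 2 if and only if $\prod_jQ_j\le N_1/N_2$.*

*Proof.* For a fixed $t$, condition (1) for label 1 is equivalent to

$$\prod_j \frac{f^\downarrow_{1,j}(t_j)}{f^\uparrow_{2,j}(t_j)}>\frac{N_2}{N_1}.$$

If a numerator vanishes, both conditions fail. If only denominators vanish, both hold. Otherwise we may divide. The coordinates of $t$ vary independently over $T$, so the largest value of this product is $\prod_jP_j$. Label 2 is symmetric. ∎

**Running Time.** The test takes $O(nd+\sum_j|U_j|)$ arithmetic operations. When the number of labels is unbounded, the Decision Problem is **NP**-complete (Theorem 4.10).

## 4. Data Poisoning Algorithms

### 4.1 Two Labels and a Single Box

**Theorem 4.1.** *For two labels and one box $T$, a deterministic polynomial time algorithm returns an attack of size at most $\mathrm{OPT}+1$, or correctly reports that $\mathrm{OPT}=\infty$. The attack is optimal if one of the two labels has no robust point in $T$ over $\mathcal D$.*

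The last condition always holds for a single test point.

The two inequalities of Lemma 3.1 cannot be optimized separately, because one erased cell can lower both $P_j$ and $Q_j$. We satisfy one inequality exactly and the other up to a small rounding error. We then remove that error with one cell. For this to work, the rounded inequality must be that of the *less frequent* label.

Write $\alpha=a/b$ with integers $a\ge0$ and $b\ge1$, and set

$$H=bn+a,\qquad \gamma=1+H^{-2},\qquad \varepsilon=\frac1{2dH^2}.$$

Then $(1+\varepsilon)^d\le\gamma$. For $0<x<\infty$, let $\widehat x$ be the largest integer power of $1+\varepsilon$ that is at most $x$. Put $\widehat0=0$ and $\widehat\infty=\infty$.

> **Algorithm 1: PoisonBox** (with labels named so that $N_1\ge N_2$)
>
> 1. For each column $j$, compute the list $\mathcal L_j$ of Lemma 4.2.
> 2. Choose one set from each list, of minimum total size subject to $\prod_jP_j\le N_2/N_1$ and $\prod_j\widehat Q_j\le N_1/N_2$. If there is no such choice, report $\mathrm{OPT}=\infty$.
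> 3. Erase the chosen cells.
> 4. If $\prod_jQ_j>N_1/N_2$, take a column with $Q_j>1$ and erase the cell given by Lemma 4.4.

**Step 1.** A column has exponentially many sets of cells, but only polynomially many matter.

**Lemma 4.2.** *In polynomial time we can compute a list $\mathcal L_j$ of sets of cells of column $j$ with the following property. For every set of cells of that column, some member of $\mathcal L_j$ has the same size and gives values of $P_j$ and $Q_j$ that are no larger.*

*Proof.* Suppose that $v$ occurs $a_v$ times with label 1 and $b_v$ times with label 2, and that we erase $x_v$ and $y_v$ of these cells. Each of $P_j$ and $Q_j$ has $O(n^2)$ possible values, since a ratio is determined by two counts in $\{0,\dots,n\}$. Enumerate the totals $X=\sum_vx_v$ and $Y=\sum_vy_v$, together with possible values $p$ of $P_j$ and $q$ of $Q_j$.

Once $X$ and $Y$ are fixed, the two ratios at $v$ depend only on $(x_v,y_v)$. They use the count pairs

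$$(a_v-x_v,\ b_v-y_v+Y)\quad\text{and}\quad(b_v-y_v,\ a_v-x_v+X).$$

Call $(x_v,y_v)$ *allowed* if $v\notin T_j$, or if these ratios are at most $p$ and $q$, respectively. We need one allowed pair for each $v$, with sum $(X,Y)$. A dynamic program over the values $v$, with $O(n^2)$ partial sums as states, finds such pairs if they exist. Keep one solution for each feasible $(X,Y,p,q)$. ∎

**Step 2.** Next we combine the columns.

**Lemma 4.3.** *Line 2 takes polynomial time. If $\mathrm{OPT}<\infty$, it chooses at most $\mathrm{OPT}$ cells. Any choice it makes satisfies $\prod_jQ_j\le\gamma N_1/N_2$.*

*Proof.* Process the columns in order. A state records the number of cells chosen so far and the product of the rounded values $\widehat Q_j$. For each reachable state, keep one choice that minimizes the exact product of the $P_j$. This loses nothing, because multiplication is monotone.

Every finite positive ratio, and its reciprocal, is polynomially bounded. A rounded product is therefore $0$, $\infty$, or a power of $1+\varepsilon$ with polynomially bounded exponent. So there are polynomially many states, and all numbers have polynomial bit length.

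By Lemmas 3.1 and 4.2, an optimal attack can be replaced column by column with members of the lists. The resulting choice is feasible in line 2, since $\widehat Q_j\le Q_j$. Finally,

$$\prod_jQ_j\le(1+\varepsilon)^d\prod_j\widehat Q_j\le\gamma\,\frac{N_1}{N_2}.\qquad∎$$

**Step 3.** It remains to gain a factor of $\gamma$. Many values may attain the maximum in $Q_j$, and one cell must lower all their ratios at once.

**Lemma 4.4.** *Suppose $N_1\ge N_2$ and $1<Q_j<\infty$. Then column $j$ has an unerased cell of label 1 whose erasure reduces $Q_j$ to at most $Q_j/\gamma$.*

*Proof.* Let $V=\{v: E_{1,j}(v)>0\}$. We use the fact that $(N+\alpha s)/(N+\alpha|U_j|)$ is nondecreasing in $N$ whenever $s\le|U_j|$.

If $V$ were empty, then $M_{1,j}=N_1$, and every $v$ would satisfy

$$f^\uparrow_{1,j}(v)=\frac{N_1+\alpha}{N_1+\alpha|U_j|}\ge\frac{N_2+\alpha}{N_2+\alpha|U_j|}\ge f^\downarrow_{2,j}(v).$$

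This contradicts $Q_j>1$. So $V$ is nonempty, and

$$
\sum_{v\in V}f^\uparrow_{1,j}(v)\ \ge\ \frac{N_1+\alpha|V|}{N_1+\alpha|U_j|}\ \ge\ \frac{N_2+\alpha|V|}{N_2+\alpha|U_j|}\ \ge\ \sum_{v\in V}f^\downarrow_{2,j}(v).
$$

Hence some $u\in V$ has $f^\downarrow_{2,j}(u)/f^\uparrow_{1,j}(u)\le1$. Erase a cell of label 1 that holds $u$. The ratio at $u$ is unchanged, so it stays below the old $Q_j$. For each $v\ne u$, the denominator $f^\uparrow_{1,j}(v)$ strictly increases. Thus $Q_j$ strictly decreases.

If the new value is $0$, we are done. Otherwise, the old and new values both have the form $c_jx/y$, where $c_j$ is a constant of the column and $x,y\in\{1,\dots,H\}$. Their quotient is a fraction greater than 1 with denominator at most $H^2$, so it is at least $\gamma$. ∎

*Proof of Theorem 4.1.* If line 2 finds no choice, then $\mathrm{OPT}=\infty$ by Lemma 4.3. Otherwise, the inequality for label 1 holds after line 3. If the inequality for label 2 fails, then

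$$1\le N_1/N_2<\prod_jQ_j\le\gamma N_1/N_2.$$

All $Q_j$ are then finite and positive, and one of them exceeds 1. Lemma 4.4 restores the inequality for label 2, and monotonicity preserves the one for label 1. The result is an attack of size at most $\mathrm{OPT}+1$.

Now suppose that some label has no robust point in $T$ over $\mathcal D$. Name it label 2, whatever its frequency. By monotonicity, line 4 erases nothing, so the attack is optimal. ∎

The additive error is the best possible.

**Theorem 4.5.** *For two labels, the Data Poisoning Problem is **NP**-complete, even when $T=\mathcal X$ and $N_1=N_2$.*

Appendix A gives the proof.

### 4.2 Two Labels and Multiple Boxes

Suppose the attacker knows only that the test point lies in one of $k$ boxes. When every box is a point, this is the multiple test point problem of Bian et al.

**Theorem 4.6.** *Consider two labels and $k$ boxes.*

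1. *If $\mathrm{OPT}<\infty$, a randomized polynomial time algorithm returns, with probability at least $1/2$, an attack of size $O(\log(2kd))\cdot\mathrm{OPT}$.*
2. *For some $c>0$, finding an attack within a factor $c\ln(2kd)$ of optimal is **NP**-hard, even if every box is one point.*

The algorithm uses a linear program to choose a distribution over erasures for each column, and then combines logarithmically many samples. Part 1 is proved in Appendix B, and part 2 in Appendix C.2.

### 4.3 Three or More Labels

With three labels, a robust point must beat two competitors at once, so its coordinates can no longer be optimized separately. We use this to hide a combinatorial problem inside the feature space.

**Definition 4.7.** A *selection system* for $m\ge2$ labels consists of nonempty finite sets $V_1,\dots,V_g$. Each value $v$ of each set has integer weights $w_2(v),\dots,w_m(v)$, and may be marked *fragile*.

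- A *selection* $t\in\prod_jV_j$ is *admissible* if $\sum_jw_i(t_j)\ge0$ for all $i\ge2$.
- The system is *tight* if every admissible selection has $\sum_jw_2(t_j)=0$.
- A set $J\subseteq\{1,\dots,g\}$ *hits* $t$ if $t_j$ is fragile for some $j\in J$.

**Lemma 4.8.** *Let a tight selection system and an integer $B\ge1$ be given, with all numbers in unary. In polynomial time we can build a complete dataset with $m$ labels and $g+2$ columns, where $V_j\subseteq U_j$ for $j\le g$, together with $B+1$ ways of extending any selection to a test point, such that:*

*(a) For every $J$, we can erase $|J|+3$ cells so that every robust point of $\mathcal X$ begins with an admissible selection that $J$ does not hit.*

*(b) Suppose at most $B$ cells are erased, and let $J$ be the set of columns $j\le g$ containing an erased cell. If an admissible selection is not hit by $J$, then one of its $B+1$ extensions is robust.*

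Appendix C.1 gives the proof.

We use the following form of the hardness of Set Cover. For some $c_0>0$, it is **NP**-hard to find a cover within a factor $c_0\ln s$ of optimal, where $s$ is the number of elements plus the number of sets (Raz & Safra, 1997; Dinur & Steurer, 2014).

**Theorem 4.9.** *For every fixed $m\ge3$ there is $c>0$ such that finding an attack within a factor $c\ln n$ of optimal is **NP**-hard, even when $T=\mathcal X$.*

*Proof.* Let the sets $C_1,\dots,C_r$ cover $\{1,\dots,u\}$, and let $\tau\ge1$ be the minimum size of a cover. Put $\theta=ru^2$ and $V_1=\dots=V_{r+1}=\{1,\dots,u\}$. For $j\le r$, the value $e\in V_j$ has weights

$$w_2(e)=-e^2+\theta e,\qquad w_3(e)=-e^2-\theta e,$$

and is fragile exactly when $e\in C_j$. In $V_{r+1}$, the weights are $-r$ times these, and no value is fragile. For $i>3$, put $w_i=w_3$.

For a selection $(e_1,\dots,e_r,e)$, let

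$$\sigma=re^2-\sum_{j\le r}e_j^2,\qquad \lambda=\sum_{j\le r}e_j-re.$$

The selection is admissible exactly when $\sigma\ge\theta|\lambda|$. Since $\sigma<\theta$, this forces $\lambda=0$. In that case $\sigma=-\sum_j(e_j-e)^2$. So the admissible selections are exactly the constant ones, and the system is tight.

A set $J$ hits $(e,\dots,e)$ exactly when $e\in C_j$ for some $j\in J$ with $j\le r$. Apply Lemma 4.8 with $B=r$. Part (a) gives $\mathrm{OPT}\le\tau+3\le4\tau$. By part (b), the columns touched by an attack of size at most $r$ give a cover that is no larger than the attack. For a larger attack, take all $r$ sets.

A $\rho$-approximate attack therefore gives a $4\rho$-approximate cover. Since $n$ is polynomial in $r+u$, the theorem follows. ∎

**Theorem 4.10.** *If $m$ is part of the input, the Decision Problem is **NP**-complete and the Data Poisoning Problem is $\Sigma_2^p$-complete. Both statements hold for $T=\mathcal X$.*

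Appendix C.3 gives the proof.

## 5. Related Work

**Robustness over Missing Data.** Criterion (1) goes back to Ramoni & Sebastiani (2001). Karlaš et al. (2020) developed certain predictions for nearest neighbor classifiers. Detavernier & De Bock (2026) measure the robustness of individual NBC predictions to perturbations of the model.

The closest work is Bian et al. (2024), from which we take the attack model. Their results concern explicitly listed test points. Applying their method to a box would require enumerating it. We know of no earlier guarantee for boxes, and of no ratio better than $k$ for lists.

**Attacks on Certificates.** Mehra et al. (2021) poison training data to lower the certified radii of a whole class. Lorenz et al. (2023) make neural network certifiers abstain on inputs that carry a trigger. Both attacks have goals similar to ours and are evaluated empirically. Chen et al. (2022) study collective poisoning certificates for bagging on a given test set. Koyuncu et al. (2024) use adversarial missingness against particular ways of handling missing data.

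**Algorithmic Techniques.** Optimizing a two-label NBC feature by feature, as in Lemma 3.1, is familiar from work on explanations (Marques-Silva et al., 2020). Keeping one objective exact while rounding another is standard for knapsack problems (Ibarra & Kim, 1975). Lemma 4.4 is what turns that rounding error into a single cell.

Theorem 4.6 adapts the knapsack-cover inequalities of Carr et al. (2000) and their use in rounding by Kolliopoulos & Young (2005). The primes in Theorem 4.5 follow the classical reduction for Subset Product (see Garey & Johnson, 1979). Forcing equality through a sum and a sum of squares is the idea of Behrend (1946). The hitting problem behind Theorem 4.10 is a relative of the shortest implicant problems of Umans (2001).

## 6. Conclusion, Limitations, and Future Work

For two labels, an attacker can come within one cell of the best attack on an exponentially large box of test points. Allowing multiple boxes, or a third label, makes a logarithmic loss unavoidable unless $\mathbf P=\mathbf{NP}$.

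Our results are theoretical. We report no experiments, and the running times are polynomials of high degree. The hardness constructions use unsmoothed NBC and large domains, and Theorem 4.5 relies on ties being non-robust. For fixed $m\ge3$, we have not determined the best approximation ratio or the exact complexity of the Decision Problem. It would also be interesting to poison a prescribed fraction of a box.

## A. Missing Details in Section 4.1

In all reductions we specify only the counts of each column. Any counts that sum to $N_i$ for label $i$ in every column are realized by some table.

### A.1 Proof of Theorem 4.5

Membership in **NP** follows from Lemma 3.1. For hardness we reduce from Exact Cover by 3-Sets (Garey & Johnson, 1979). Given triples $C_1,\dots,C_r$ whose union is $\{1,\dots,u\}$, this problem asks whether some of them partition that set.

**Encoding the triples.** Let $p_1,\dots,p_u$ be the first $u$ primes above 100, and put $\omega_e=p_e/(p_e-1)$. These numbers are multiplicatively independent: in a nontrivial product of their integer powers, the largest prime $p_e$ involved cannot cancel.

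Assign each element to one triple that contains it. Define

$$\rho_s=\prod_{e\in C_s}\omega_e,\qquad \rho_s'=\prod_{e\text{ assigned to }C_s}\omega_e,\qquad \rho_s''=\rho_s/\rho_s'.$$

Then $1<\rho_s<1.04$ and $\rho_s',\rho_s''\ge1$. By independence, a set $J\subseteq\{1,\dots,r\}$ indexes an exact cover if and only if

$$\xi(J):=\frac{\prod_{s=1}^r\rho_s'}{\prod_{s\in J}\rho_s}=1.$$

**Constructing the dataset.** The budget is $B=9r$, and each label has $N$ rows. A value has *type* $(x,y)$ if it occurs $x$ times with label 1 and $y$ times with label 2. A *bundle* consists of $B+1$ distinct values of one type. After at most $B$ erasures, every bundle has a value none of whose cells is erased.

For each $s$, let $K=\prod_{e\in C_s}p_e(p_e-1)$. Note that $K>100$ and $K/(K-1)<\rho_s$. We create three columns for $s$, omitting the subscript.

- The *choice column* has one value $z$ of type $(1,0)$. It has bundles of types $(2,1)$, $(1,2)$, $(2K/\rho,\,K-1)$ and $(K-1,\,2K/\rho)$. One filler value takes the remaining rows, so it has type $(F-1,F)$ for some $F$.
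- The *tuning column* has bundles of types $(2K\rho',K)$ and $(K,2K\rho'')$. One filler value takes the remaining rows.
- The *identifier column* has a different value in each of the $2N$ rows.

All bundle counts are polynomially bounded integers. Choose a polynomially bounded $N>B$ such that each filler takes at least half the rows of each label. The two counts of a filler are then within a factor of 2 of each other. By Lemma 3.1, a set of cells is an attack exactly when $\prod_jP_j\le1$ and $\prod_jQ_j\le1$.

**Intended erasures.** The counts give the following values.

| Column | Erased cells | $P$ | $Q$ |
|---|---|---|---|
| choice | one filler cell of label 2 | $2/\rho$ | $2$ |
| choice | the cell holding $z$ | $2$ | $2/\rho$ |
| tuning | none | $2\rho'$ | $2\rho''$ |
| identifier | four of each label | $1/4$ | $1/4$ |

For a column $j$, let $c_j^*$ be its intended number of erasures and $G_j$ its intended value of $P_jQ_j$. Then $\sum_jc_j^*=B$. The three values $G_j$ of a triple are $4/\rho$, $4\rho$ and $1/16$, so $\prod_jG_j=1$.

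**(⟹)** Let $J$ index an exact cover. Use the first choice row for $s\in J$ and the second for $s\notin J$. Treat the other columns as intended. This erases $B$ cells and gives $\prod_jP_j=\xi(J)=1$ and $\prod_jQ_j=1/\xi(J)=1$.

**(⟸)** Consider an attack with at most $B$ cells, $c_j$ of them in column $j$. All $P_j$ and $Q_j$ are positive, because of the bundles and because $N>B$. Put $\mu=1.3$. We claim that

$$P_jQ_j\ \ge\ G_j\,\mu^{\,c_j^*-c_j}. \tag{2}$$

Let $X$ and $Y$ count the erased cells of labels 1 and 2 in column $j$.

*Choice column.* If $c_j=0$, then $z$ gives $P_j=\infty$, so (2) is strict. If $(X,Y)=(0,1)$, untouched bundle values give $P_j\ge2/\rho$ and $Q_j\ge2$. If $(X,Y)=(1,0)$, they give $P_j\ge2$ and $Q_j\ge2/\rho$. If $c_j\ge2$, then

$$P_j,\,Q_j\ \ge\ \frac{2K/\rho}{K-1+c_j}\ \ge\ \frac2\rho\,(1.01)^{1-c_j}.$$

In this last case (2) is strict, since $\rho\,(1.01)^2<\mu$.

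*Tuning column.* The bundles give $P_jQ_j\ge4\rho\,(1.01)^{-c_j}$. So (2) holds, and it is strict unless $c_j=0$.

*Identifier column.* Here $P_j=1/Y$ and $Q_j=1/X$. Since $5/4<\mu<4/3$, the function $\mu^x/x$ on the nonnegative integers has its unique minimum at $x=4$. So (2) holds, and it is strict unless $X=Y=4$.

Multiplying (2) over all columns gives

$$1\ \ge\ \prod_jP_jQ_j\ \ge\ \mu^{B-\sum_jc_j}\ \ge\ 1.$$

Hence (2) is an equality in every column. Each choice column has exactly one erased cell, and all other columns are as intended.

Let $J$ contain those $s$ whose choice column has $Y=1$. The bounds above give $\prod_jP_j\ge\xi(J)$ and $\prod_jQ_j\ge1/\xi(J)$. Both products are at most 1, so $\xi(J)=1$ and $J$ indexes an exact cover. ∎

## B. Missing Details in Section 4.2

### B.1 Proof of Theorem 4.6, Part 1

Let the boxes be $T^1,\dots,T^k$. We show how to remove all their points that are robust with label 1, with success probability at least $1/2$. Success can be checked by Lemma 3.1, so two runs, keeping the smaller successful output, raise the probability to $3/4$. We do the same for label 2 and take the union, which is valid by monotonicity. Put $\kappa=N_2/N_1$.

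**Step 1: Plans.** Let $a_v$ and $b_v$ be the original counts of $v$ in column $j$ for labels 1 and 2. A *plan* for the column consists of integers $0\le Y\le N_2$ and $0\le x_v\le a_v$. Its *price* is $Y+\sum_vx_v$. Define

$$
R_j^s=\max_{v\in T_j^s}\ \frac{(a_v-x_v+\alpha)/(N_1+\alpha|U_j|)}{(\min\{b_v+Y,N_2\}+\alpha)/(N_2+\alpha|U_j|)}.
$$

This quantity is nonincreasing in every coordinate of the plan. A tuple of plans, one per column, is *feasible* if $\prod_jR_j^s\le\kappa$ for all $s$. An optimal attack gives a feasible tuple of price $\mathrm{OPT}$, since erasing $Y$ cells of label 2 leaves $E_{2,j}(v)+M_{2,j}\le\min\{b_v+Y,N_2\}$.

Conversely, a plan can be carried out at no more than twice its price. Erase $x_v$ cells of label 1 with each value $v$. Also erase a maximal set of cells of label 2 subject to having at most $2Y$ cells in total and at most $Y$ of each value.

If this set has $2Y$ cells, then for each $v$ at least $Y$ of them hold other values. Otherwise it contains $\min\{Y,b_w\}$ cells of every value $w$. In both cases at least $\min\{Y,N_2-b_v\}$ of its cells hold values other than $v$. So $P_j\le R^s_j$ for each box $T^s$, and it suffices to find a cheap feasible tuple.

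We may assume that all ratios are finite and positive. Choose an integer $\Lambda\ge2$ such that $\kappa$ and all finite positive ratios lie in $[1/\Lambda,\Lambda]$. Replace $\infty$ by $\Lambda^{d+1}$ and $0$ by $\Lambda^{-d^2-1}$. This preserves the order of the ratios and the feasibility of every tuple. Let $\mathcal R_j$ be the resulting set of $O(n^2)$ possible ratios in column $j$.

**Step 2: Random plans.** Introduce variables $z$ satisfying

$$
\sum_Yz_{j,Y}=1,\qquad z_{j,Y}=z_{j,Y,v,0}\ge z_{j,Y,v,1}\ge\dots\ge z_{j,Y,v,a_v}\ge0. \tag{3}
$$

They define a random plan for column $j$. Draw $Y$ with probability $z_{j,Y}$, draw $\zeta$ uniformly from $(0,z_{j,Y}]$, and set $x_v=\max\{x:z_{j,Y,v,x}\ge\zeta\}$. Every deterministic plan arises in this way, and the expected price is linear in $z$.

Let $x(Y,v,p)$ be the least $x_v$ that makes the ratio at $v$ at most $p$. Then

$$\Pr[R_j^s\le p]=\sum_Y\ \min_{v\in T_j^s}z_{j,Y,v,x(Y,v,p)},$$

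where a summand is 0 if some $x(Y,v,p)$ does not exist.

A nonnegative nonincreasing function $\varphi$ on $\mathcal R_j$ is a nonnegative combination of the indicators $\mathbf 1[\,\cdot\le p\,]$. Hence $\mathbb E\,\varphi(R_j^s)$ is a minimum of linear functions of $z$. At any given $z$, we can compute one that attains the minimum.

**Step 3: Covering inequalities.** For $h\in\prod_j\mathcal R_j$ with $\prod_jh_j>\kappa$, define

$$
\Delta=\ln\frac{\prod_jh_j}{\kappa},\qquad
\psi_j(p)=\min\Big\{1,\frac{\max\{0,\ln(h_j/p)\}}{\Delta}\Big\},\qquad
\varphi_j(p)=\frac{\lceil d\,\psi_j(p)\rceil}{d}.
$$

The values $\varphi_j(p)$ can be computed exactly by comparing powers of rationals. A feasible tuple has $\sum_j\ln(h_j/R_j^s)\ge\Delta$, so it satisfies

$$\sum_j\mathbb E\,\varphi_j(R_j^s)\ge1 \tag{4}$$

for every $s$ and every such $h$.

Given $z$, let $h_j^s$ be the least $p$ with $\Pr[R_j^s\le p]\ge1/20$. Call $z$ *acceptable* if, for each $s$, either $\prod_jh_j^s\le\kappa$ or (4) holds for $s$ and $h^s$.

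For $B=0,1,\dots,nd$, consider the polytope defined by (3), all inequalities (4), and expected price at most $B$. Run the ellipsoid method on it (Grötschel et al., 1988). Stop at the first query point that satisfies (3), meets the price bound and is acceptable.

At every other query point we can supply a violated linear inequality of polynomial bit length. A run that does not stop in this way therefore proves the polytope empty. For $B=\mathrm{OPT}$ the polytope is nonempty. So in polynomial time we obtain an acceptable $z$ of expected price at most $\mathrm{OPT}$.

**Step 4: Rounding.** Perform $\ell=\lceil\ln(8kd)\rceil$ rounds. In each round, draw 20 plans for each column, all independently. For each column, output the coordinatewise maximum of all its plans. We bound three kinds of failure.

First, the expected price is at most $20\ell\cdot\mathrm{OPT}$. So the price exceeds $80\ell\cdot\mathrm{OPT}$ with probability at most $1/4$.

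Second, the output has $R_j^s>h_j^s$ for some pair $(s,j)$ with probability at most $kd\,(19/20)^{20\ell}\le1/8$.

Third, fix $s$ with $\prod_jh_j^s>\kappa$, and define $\varphi_j$ from $h^s$. In a given round, let $Z_j$ be the largest value of $\varphi_j(R_j^s)$ among the 20 plans for column $j$. Each of these values is nonzero with probability less than $1/20$, by the choice of $h_j^s$. Considering only the outcomes in which exactly one is nonzero gives

$$\mathbb EZ_j\ \ge\ 20\,(19/20)^{19}\,\mathbb E\,\varphi_j(R_j^s)\ \ge\ 7\,\mathbb E\,\varphi_j(R_j^s).$$

The $Z_j$ are independent and lie in $[0,1]$. By (4), their sum has mean $\nu\ge7$. Chebyshev's inequality gives

$$\Pr\Big[\sum_jZ_j<2\Big]\le\frac{\nu}{(\nu-2)^2}<\frac13.$$

The probability that some $s$ has $\sum_jZ_j<2$ in every round is thus at most $k\,3^{-\ell}\le1/8$.

With probability at least $1/2$, none of these failures occurs. Then the output has $R_j^s\le h_j^s$ for all $s$ and $j$, which settles every box with $\prod_jh_j^s\le\kappa$. For any other box, the output has $\sum_j\varphi_j(R_j^s)\ge2$, and hence $\sum_j\psi_j(R_j^s)\ge1$. All terms $\ln(h_j^s/R_j^s)$ are nonnegative, so their sum is at least $\Delta$. This says that $\prod_jR_j^s\le\kappa$. ∎

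## C. Missing Details in Section 4.3

### C.1 Proof of Lemma 4.8

Let the integer $W\ge1$ bound the absolute values of the weights. Set

$$
\Omega=2gW,\quad \Gamma=3g\Omega,\quad A=9B,\quad K=4\Gamma^2A,\quad L=KA,\quad N=2L(B+1)\sum_j|V_j|.
$$

All these numbers are polynomially bounded.

**Constructing the dataset.** Label 1 has $N$ rows, and each label $i\ge2$ has $KN$ rows.

- In column $j\le g$, a value $v\in V_j$ occurs $a_v$ times with label 1, where $a_v=1$ if $v$ is fragile and $a_v=L$ otherwise. It occurs $a_v(K-\Omega-w_i(v))$ times with label $i$. A filler $\bot$ takes the remaining rows.
- In column $g+1$, a value $\star$ occurs in all $N$ rows of label 1, and in $N+(g\Omega-\frac12)N/K$ rows of each other label. Each remaining row has a private value.
- Column $g+2$ has $N/A\ge B+1$ values. Each occurs $A$ times with label 1 and $KA$ times with each other label.

The extensions of a selection $t$ are the points $(t,\star,y)$, where $y$ ranges over $B+1$ fixed values of column $g+2$.

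**Support ratios.** Suppose the value of a test point in some column has counts $c_1$ and $c_i$ for labels 1 and $i$. Define the *factor* of the column to be $c_i/(Kc_1)$, except in column $g+1$, where it is $c_i/c_1$. The exception absorbs the prior ratio $K$. The support of label $i$ divided by that of label 1 is then the product of the factors. Before any erasure, the factors are as follows.

| Value | Factor |
|---|---|
| $v\in V_j$ | $1-(\Omega+w_i(v))/K$ |
| $\bot$ | between $1$ and $1+2\Omega/K$ |
| $\star$ | $1+(g\Omega-\frac12)/K$ |
| any value of column $g+2$ | $1$ |

For the second row, let $a_\bot$ be the count of $\bot$ for label 1. Then $a_\bot\ge\sum_va_v$, and the count for label $i$ is $Ka_\bot+\sum_va_v(\Omega+w_i(v))$.

We also need an elementary estimate. If $\sum_j|\delta_j|\le\Gamma$, then expanding the product gives

$$
\Big|\prod_j\Big(1+\frac{\delta_j}K\Big)-1-\frac{\sum_j\delta_j}K\Big|\ \le\ e^{\Gamma/K}-1-\frac\Gamma K\ \le\ \frac{\Gamma^2}{K^2}\ \le\ \frac1{4K}. \tag{5}
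$$

**Proof of (a).** Erase the following $|J|+3$ cells:

- one filler cell of label 2 in each column of $J$;
- one cell of label 1 in column $g+1$;
- two cells of label 1, with different values, in column $g+2$.

First we show that no point $t$ is robust with a label $i\ge2$. Consider the factors of $S^\downarrow(i\mid t)/S^\uparrow(1\mid t)$. In each column $j\le g$, the factor is at most $1+2\Omega/K$ by monotonicity. In column $g+1$ it is at most $1+g\Omega/K$, because each private value now has upper count 1 for label 1. In column $g+2$ it is at most $A/(A+1)$, because every value has upper count at least $A+1$ for label 1. The product is at most

$$e^{\Gamma/K}\frac A{A+1}\le\Big(1+\frac{2\Gamma}K\Big)\frac A{A+1}\le1.$$

Now suppose that $t$ is robust with label 1. Then $t_{g+1}=\star$, since otherwise $S^\downarrow(1\mid t)=0$. Put $w_i(\bot)=-\Omega$. Let $\eta_2$ be the number of $j\in J$ for which $t_j$ is fragile, and let $\eta_i=0$ for $i>2$.

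Each factor of $S^\uparrow(i\mid t)/S^\downarrow(1\mid t)$ is at least its original value. For $i=2$, the factor of a fragile value in a column of $J$ has grown by $1/K$. So the ratio is at least $\prod_j(1+\delta_j/K)$, where $\sum_j|\delta_j|\le\Gamma$ and

$$\sum_j\delta_j=\eta_i-\sum_{j\le g}w_i(t_j)-\frac12.$$

The ratio is below 1, so (5) gives $\sum_j\delta_j<1/4$. By integrality, $\sum_{j\le g}w_i(t_j)\ge\eta_i\ge0$ for every $i\ge2$.

No coordinate of $t$ is $\bot$, since that would make this sum at most $-\Omega+(g-1)W<0$. So $t$ begins with an admissible selection. Tightness forces $\eta_2=0$, which means that $J$ does not hit this selection.

**Proof of (b).** Let $t$ be admissible and not hit by $J$. Among the $B+1$ fixed values of column $g+2$, choose $y$ with no erased cell, and put $t'=(t,\star,y)$. By (5), for each $i\ge2$ the original support ratio at $t'$ is at most

$$1-\frac1{2K}+\frac1{4K}=1-\frac1{4K}.$$

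Each erased cell changes at most one of the counts used in $S^\downarrow(1\mid t')$ and $S^\uparrow(i\mid t')$, and changes it by one. Every count that changes was originally at least $L$:

- In a column of $J$, the value $t_j$ is not fragile.
- In column $g+1$, all counts of $\star$ are at least $N$.
- In column $g+2$, the count for label $i$ is $L$, and the lower count for label 1 does not change.

So $S^\downarrow(1\mid t')$ keeps at least a fraction $1-B/L$ of its original value. Likewise, $S^\uparrow(i\mid t')$ grows by a factor of at most $(1+1/L)^B\le(1-B/L)^{-1}$. Therefore

$$
\frac{S^\uparrow(i\mid t')}{S^\downarrow(1\mid t')}\le\frac{1-1/(4K)}{1-2B/L}=\frac{1-1/(4K)}{1-2/(9K)}<1,
$$

and $t'$ is robust with label 1. ∎

### C.2 Proof of Theorem 4.6, Part 2

Take a Set Cover instance $C_1,\dots,C_r$ on $u$ elements, with optimum $\tau$. Use the selection system with $m=2$, $g=r$, $V_j=\{0,1\}$ and all weights zero, in which the value 1 is fragile. Every selection is admissible, and the system is tight.

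Associate with each element $e$ the selection $(\mathbf 1[e\in C_j])_{j\le r}$. A set $J$ hits all these selections exactly when it indexes a cover. Apply Lemma 4.8 with $B=r$, and take the extensions of these selections as the test points. Then $k\le u(r+1)$ and $d=r+2$.

As in the proof of Theorem 4.9, we have $\mathrm{OPT}\le\tau+3\le4\tau$, and every attack gives a cover of no greater size. Since $\ln(2kd)=O(\ln(r+u))$, the claim follows. ∎

### C.3 Proof of Theorem 4.10

Criterion (1) can be checked for one point in polynomial time. This places the two problems in **NP** and $\Sigma_2^p$, respectively.

**Encoding clauses.** Call a disjunction of conditions on single coordinates a *clause*. Each clause can be enforced by one new label $i\ge3$. Let $w_i(v)$ be 1 if $v$ satisfies one of the conditions, and 0 otherwise. Then subtract 1 from $w_i$ throughout $V_1$. The sum of these weights is nonnegative exactly when the clause holds. We always take $w_2=0$, so the system is tight.

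**The Decision Problem.** Encode a CNF formula with one coordinate per variable and no fragile values. Apply Lemma 4.8 with $B=3$, and erase the three cells given by (a) for $J=\emptyset$. By (a) and (b), a robust point exists exactly when the formula is satisfiable.

**The Data Poisoning Problem.** Given a CNF formula $\phi(x,y)$ with $x=(x_1,\dots,x_p)$, it is $\Sigma_2^p$-complete to decide whether some assignment to $x$ makes $\phi(x,\cdot)$ unsatisfiable (Stockmeyer, 1976). We use the following coordinates:

- one Boolean coordinate for each variable;
- four Boolean *guards* for each of the $2p$ literals over $x$;
- one *mode* coordinate with values $0,\dots,p$.

The only fragile values are the value 1 of each guard. Call a literal *guarded* if one of its guards is 1. We impose two requirements, which can be written as polynomially many clauses:

- In mode 0, $\phi$ holds and every true literal over $x$ is guarded.
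- In mode $s\ge1$, both $x_s$ and $\neg x_s$ are guarded.

Say that $J$ *bans* a literal if it contains all four of its guards. A selection can guard a literal without being hit exactly when that literal is not banned. So $J$ hits every admissible selection if and only if:

1. for each $s$, it bans $x_s$ or $\neg x_s$; and
2. every satisfying assignment of $\phi$ makes some banned literal true.

Apply Lemma 4.8 with $B=4p+3$. If $\phi(x^*,\cdot)$ is unsatisfiable, ban the $p$ literals that are false under $x^*$. This uses $4p$ coordinates, so (a) gives an attack of size $B$.

Conversely, by (b), an attack of size at most $B$ gives a set $J$ with $|J|\le4p+3$ that hits every admissible selection. Such a set bans at most $p$ literals. By condition 1, it bans exactly one literal of each $x_s$. Let $x^*$ make all banned literals false. By condition 2, $\phi(x^*,\cdot)$ is unsatisfiable. ∎
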